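# The Exponential Cost of Unmarked Centres in Identifying Stochastic Deterministic Linear Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera and Oncina introduced stochastic deterministic linear grammars and studied their identification in the limit with probability one. For stochastic deterministic automata, results of this kind can be turned into polynomial bounds by assuming that the states are distinguishable. We show that this improvement is not available for the grammars. Call a canonical grammar $\alpha$-separated if its rules, its non-terminals and one string of each non-terminal have probability at least $\alpha$, and if any two non-terminals differ by at least $\alpha$ in their first step. When each example shows the position at which its derivation ends, the topology of such a grammar with $n$ non-terminals can be identified from $\mathrm{poly}(n,1/\alpha)$ examples. Without this mark the worst-case number of examples is $\alpha^{-\Theta(n)}$, over two letters and for $\alpha\le 1/(10n^3)$. If learning noisy parities is hard, then even a constant-error approximation, by a hypothesis whose probabilities can be evaluated efficiently, cannot be learned in polynomial time from unmarked examples.

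## 1 Introduction

Stochastic deterministic linear (SDL) grammars extend stochastic deterministic automata by letting each rule write a fixed string on the right as well as a letter on the left. Building on [dlHO02], de la Higuera and Oncina [dlHO03] gave a canonical form for these grammars and a state-merging algorithm for identifying it with probability one. They remarked that a polynomial sample will not always be enough, because a grammar simulating a parity function can conceal a wrong merge.

For automata this obstacle is well understood. They cannot in general be identified from polynomial data [dlHO04], and learning to evaluate their probabilities is as hard as learning noisy parities [KMR+94]. But the parity automata have states whose string probabilities are exponentially close. If any two states differ by at least $\mu$ on some string, state merging learns the distribution in time polynomial in the size, the expected string length and $1/\mu$ [RST98, CT04, PG07]. The dependence on $\mu$ is studied in [BCG13].

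It is natural to expect the same for SDL grammars, whose derivations are runs of an automaton. The existing PAC results for subclasses of context-free grammars [Cla06, SY16] do not settle this, since they also need parameters concerning contexts or frequent substrings. Other algorithms are given the shape of the derivation trees [Sak92, FNZ23].

We prove that the expectation is false, even under conditions much stronger than distinguishability. Our targets are in canonical form, all their rules are used frequently, and their non-terminals differ in their very first step. We compare plain examples with examples in which one position, the *centre* of the derivation, is marked. For $\alpha$-separated binary grammars with $n$ non-terminals we obtain the following results.

- With the mark, $O(n^2\alpha^{-4}\log n)$ examples and polynomial time suffice to identify the topology (Theorem 1).
- Without it, $O(n^2\alpha^{-n-3}\log n)$ examples suffice. For $n\ge9$ and $\alpha\le1/(10n^3)$, every learner needs at least $\frac13(2\alpha)^{-(n-8)/9}$, whatever its running time (Theorem 2).
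- Without it, learning an evaluator with small constant error is as hard as learning noisy parities, already for $\alpha=\Omega(1/n^2)$ (Theorem 3). With statistical queries the lower bound is exponential and unconditional.

The parity automaton comes from [KMR+94], and the exploration scheme in Theorem 1 follows [CT04, PG07]. The new ingredient is a way of making non-terminals very different while the examples reveal almost nothing about which one is in use. A letter next to the centre can be written by either side of the grammar. We use this choice to store a bit, and we use exponentially rare strings to force the canonical form to respect it.

Section 2 gives the definitions, Section 3 the construction, and Section 4 the learning results. Two proofs are deferred to the appendix.

## 2 Definitions

### 2.1 Grammars and Centres

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. We write $|x|_1$ for the number of occurrences of $1$ in $x$. A *stochastic language* $K$ is a distribution on $\Sigma^*$, and $\mathrm{lcs}(K)$ is the longest common suffix of its support.

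An *SDL grammar* has a start symbol $S$ and rules $X\to\lambda$ and $X\to aYw$, with $a\in\Sigma$ and $w\in\Sigma^*$. Each $X$ has at most one rule for each letter $a$, called its $a$-rule; $w$ is the *right string* of that rule. The rules of $X$ have positive probabilities summing to one. We write $L(X)$ for the stochastic language generated from $X$. The *topology* is the grammar without its probabilities, up to renaming of non-terminals.

The first letter of a string, or its emptiness, determines the first rule, so derivations are unique. A derivation using $X_{i-1}\to a_iX_iw_i$ for $i=1,\dots,j$ and then $X_j\to\lambda$ yields
$$a_1\cdots a_j\;w_j\cdots w_1 .$$
We call $a_1\cdots a_j$ its *left part*, $w_j\cdots w_1$ its *right part*, and the position between them its *centre*. A *plain example* is a string drawn from $L(S)$. A *marked example* is such a string together with its centre. Examples are drawn independently.

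We recall the canonical grammar of [dlHO03]. Let $a^{-1}K$ be the conditional distribution of what follows an initial $a$, and let $K{\downarrow}$ be $K$ with $\mathrm{lcs}(K)$ removed. The non-terminals for a language $L$ are the distinct non-empty languages reachable from $L$ by the operations $K\mapsto(a^{-1}K){\downarrow}$. The rules are
$$K\to a\,\big((a^{-1}K){\downarrow}\big)\,\mathrm{lcs}(a^{-1}K)\qquad\text{and}\qquad K\to\lambda ,$$
with probabilities $p(a\Sigma^*|K)$ and $p(\lambda|K)$, whenever these are positive.

### 2.2 Separated Grammars

The *profile* of $X$ is the distribution on $\Sigma\cup\{\lambda\}$ given by the probabilities of its $a$-rules and its $\lambda$-rule.

**Definition 1 (Separation).** An SDL grammar is *$\alpha$-separated*, for $\alpha>0$, if:

- **(S1)** $\mathrm{lcs}(L(Y))=\lambda$ for every $Y$ occurring on the right-hand side of a rule;
- **(S2)** every rule has probability at least $\alpha$;
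- **(S3)** every non-terminal occurs in a random derivation from $S$ with probability at least $\alpha$;
- **(S4)** every non-terminal generates some string with probability at least $\alpha$;
- **(S5)** the profiles of distinct non-terminals differ by at least $\alpha$ in some coordinate.

A grammar has *margin* at least $\nu$ if, for each $Y$ as in (S1) and each letter $a$, a string drawn from $L(Y)$ fails to end in $a$ with probability at least $\nu$. As for automata, it is *$\mu$-distinguishable* if any two non-terminals give some string probabilities that differ by at least $\mu$.

**Proposition 1.** *An $\alpha$-separated grammar with at most $n$ non-terminals is the canonical grammar of its language. Its derivations have expected length at most $n/\alpha$, and its margin is at least $\alpha^{n+1}$.*

*Proof.* Removing cycles from the derivation in (S4) leaves at most $n$ steps and does not lower its probability. So every block of $n$ steps ends the derivation with probability at least $\alpha$, which bounds the expected length.

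If $X\to aYw$ is a rule, then $a^{-1}L(X)=L(Y)w$. By (S1), this language has longest common suffix $w$ and reduction $L(Y)$. All non-terminals are accessible by (S3), and their languages are distinct by (S5). Hence the canonical construction returns the grammar itself.

For the margin, take a derivation from $Y$ whose yield does not end in $a$. If it is $Y\to\lambda$, we are done. Otherwise its last letter is fixed by the first rule with a non-empty right string or, if there is none, by the last two rules. The earlier rules have empty right strings, and removing cycles leaves at most $n-1$ of them. Thus some sequence of at most $n+1$ rules forces a yield not ending in $a$. Apply (S2). ∎

## 3 A Family of Separated Grammars

We build grammars over $\{0,1\}$ that carry one bit, the *lag*. When the lag is $1$, the grammar has written one zero too few on the right, and it must write that zero on the left before it can stop early.

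Fix $M\ge3$ and $0<\theta\le\frac12$. Fix numbers $t_{i,b}\in[\theta,1-\theta]$ for $0\le i<M$ and $b\in\{0,1\}$. Given stopping probabilities $e_i$, put
$$q_i=(1-e_i)(1-t_{i,1}),\qquad r_i=\frac{e_i}{1-q_i},\qquad \beta=\frac{\theta}{40M^2}.$$

**Lemma 1.** *One can choose $e_0,\dots,e_{M-1}\in[\frac1{4M},\frac1{2M}]$ so that the $2M$ numbers $e_i,r_i$ are pairwise at least $\beta$ apart, and so are the $M$ numbers $q_i$. For rational parameters this takes polynomial time.*

*Proof.* Choose the $e_i$ in order among the $5M$ points $j/(20M^2)$ with $5M\le j<10M$. As functions of $e_i$, the quantities $e_i$, $r_i$ and $q_i$ have derivatives $1$, $t_{i,1}/(1-q_i)^2$ and $-(1-t_{i,1})$. Each has constant sign and absolute value at least $\theta$. Distinct candidates therefore give values at least $2\beta$ apart.

There are $5i<5M$ required comparisons with earlier values, and each excludes at most one candidate. So a candidate remains. Finally, $r_i-e_i\ge e_iq_i\ge\theta/(8M)\ge\beta$. ∎

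We fix this choice. Now take maps $f_0,\dots,f_{M-2}:\{0,1\}\to\{0,1\}$. The $e_i$ do not depend on these maps.

**Definition 2 (Ladder).** The *ladder* has non-terminals $A_i,B_i,C_i$ at *level* $i$, for $1\le i<M$. It also has a start symbol $A_0$ and a final symbol $F$ with the single rule $F\to\lambda$. Write $T_i^0=A_i$ and $T_i^1=B_i$. For $i\le M-2$ the rules are:

| Rule | Probability |
|---|---|
| $A_i\to\lambda$ | $e_i$ |
| $A_i\to0\,A_{i+1}$ | $(1-e_i)t_{i,0}$ |
| $A_i\to1\,T_{i+1}^{f_i(0)}\,0^{1-f_i(0)}$ | $(1-e_i)(1-t_{i,0})$ |
| $B_i\to0\,C_{i+1}$ | $1-q_i$ |
| $B_i\to1\,T_{i+1}^{f_i(1)}\,0^{2-f_i(1)}$ | $q_i$ |
| $C_i\to\lambda$ | $r_{i-1}$ |

In addition, $C_i$ has the two rules of $B_i$, with probabilities multiplied by $1-r_{i-1}$. At level $M-1$ the rules and probabilities are the same, except that every target is $F$ and every right string is empty. Inaccessible non-terminals are deleted.

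A ladder has at most $3M$ non-terminals, and its right strings have length at most two. We describe its language by a random process.

**Definition 3 (Source).** Starting from $b_0=0$, draw letters $x_0,\dots,x_{M-1}$ in order, with $x_i=0$ with probability $t_{i,b_i}$. For $i\le M-2$, set $b_{i+1}=b_i$ if $x_i=0$, and $b_{i+1}=f_i(b_i)$ if $x_i=1$. Write $x[i]=x_0\cdots x_{i-1}$. Independently, draw $J\in\{0,\dots,M\}$ with $\Pr(J=i\mid J\ge i)=e_i$ for $i<M$. The output is
$$
\begin{cases}
x[J]\;0^{|x[J]|_1}&\text{if }J<M,\\[2pt]
x[M]\;0^{|x[M-1]|_1-b_{M-1}}&\text{if }J=M.
\end{cases}\tag{1}
$$

Note that $\Pr(J=M)\ge1-\sum_i e_i\ge\frac12$. Note also that the only lag appearing in (1) is the last one.

**Proposition 2.** *The ladder generates the output distribution of the source. When $J<M$, the centre of the output comes after $J+b_J$ letters.*

*Proof.* We build a derivation from $(x,J)$. Apply the rules for the letters of $x[J]$. If $J=M$ or $b_J=0$, finish with a $\lambda$-rule. Otherwise apply one more $0$-rule and then a $\lambda$-rule. For $i<M$, the prefix $x[i]$ leads to $A_i$ if $b_i=0$. If $b_i=1$, it leads to $B_i$ or $C_i$ according as its last letter is $1$ or $0$.

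We check the conditional probability of each rule given the previous ones. On arrival at $A_i$ or $B_i$, the previous rules reveal exactly $x[i]$ and the event $J\ge i$. The rules of $A_i$ then have the stated probabilities. At $B_i$, the $1$-rule is used exactly when $J>i$ and $x_i=1$, which has probability $q_i$.

On arrival at $C_i$, either $J=i-1$, or $J\ge i$ and $x_{i-1}=0$. The first case has conditional probability $e_{i-1}/(1-q_{i-1})=r_{i-1}$ and uses the $\lambda$-rule. In the second case the process continues as from $B_i$. So the derivation has the law prescribed by the ladder.

Before the last level, a $0$-rule writes nothing on the right, and a $1$-rule writes $1+b_i-b_{i+1}$ zeros. After $x[i]$, for $i<M$, the right part is therefore $0^{|x[i]|_1-b_i}$. If $J<M$ and $b_J=1$, the extra $0$-rule supplies the missing zero. The last level writes nothing on the right. This gives (1). ∎

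**Proposition 3.** *Suppose that for some $k\ge1$:*

1. *for all $i\ge k$, the map $f_i$ is constant with value $i\bmod2$;*
2. *each accessible non-terminal of level $i\le k$ is reached by $x[i]$ with probability at least $\theta$.*

*Then the ladder is $\min(\theta^3/2,\beta)$-separated and $\beta$-distinguishable.*

*Proof.* See Section 6.1.

Under condition 1, a letter $1$ at any of the levels $k,\dots,M-2$ erases the earlier lag. In that case $b_{M-1}$ is the parity of the last such level, and it does not depend on $f_0,\dots,f_{k-1}$.

## 4 Learning Separated Grammars

### 4.1 Upper Bounds

The learner is given $\Sigma$, $\alpha$, a bound $n$ on the number of non-terminals and a confidence parameter $\delta$. Put $N=n|\Sigma|$ and $\ell=\ln(2N/\delta)$.

**Theorem 1.** *The topology of an $\alpha$-separated grammar can be identified with probability at least $1-\delta$, in time polynomial in the size of the data, from either of the following:*

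1. *$O(N^2\alpha^{-4}\ell)$ marked examples;*
2. *$O(N^2\alpha^{-2}(\alpha^{-2}+\nu^{-1})\ell)$ plain examples, given a lower bound $\nu$ on the margin.*

*In particular, $O(N^2\alpha^{-n-3}\ell)$ plain examples always suffice.*

*Proof.* For a large constant $c_0$, let $h=\lceil c_0\alpha^{-2}\ell\rceil$ in case 1 and $h=\lceil c_0(\alpha^{-2}+\nu^{-1})\ell\rceil$ in case 2. We treat case 2 first.

The learner keeps a set of known non-terminals, each with an estimated profile, and a set of *resolved* rules. It parses each example with the resolved rules for as long as possible. If it reaches $X$ with remaining string $av$, and the $a$-rule of $X$ is unresolved, we say that the example *hits* $(X,a)$ and *contributes* $v$.

```
Algorithm 1
  estimate the profile of S from h examples
  loop
    draw ⌈2Nh/α²⌉ fresh examples
    if none of them hits a pair, exit the loop
    choose a pair (X,a) with at least h hits (fail if there is none)
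    let w be the longest common suffix of its first h contributions
    remove w from these strings and compute their empirical profile
    let Y be a known non-terminal whose stored profile is within α/2
       in every coordinate; if there is none, create Y with this profile
    resolve the rule X → aYw
  add X → λ whenever the stored probability of λ at X exceeds α/2
```

Suppose all earlier rounds were correct. An unresolved rule is used with probability at least $\alpha^2$, by (S2) and (S3), and a derivation using it hits some pair. By the Chernoff bound there are then at least $Nh$ hits, except with probability $e^{-Nh/4}$. There are at most $N$ pairs, so one of them has $h$ hits.

Let its rule be $X\to aYw$. Condition on all the derivations up to and including their first unresolved rule. The contributions are then independent draws from $L(Y)w$. Their longest common suffix is $w$, except with probability $|\Sigma|(1-\nu)^h$.

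We use a consequence of the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90]. In $h$ draws from a distribution on a countable set, all empirical frequencies are within $\alpha/5$ of their probabilities, except with probability $2e^{-h\alpha^2/50}$. So two estimates of the same profile are within $2\alpha/5$, while by (S5) estimates of different profiles are at least $3\alpha/5$ apart. Hence $Y$ is correct. The $\lambda$-rules are correct by (S2).

There are at most $N+1$ rounds, and a union bound proves case 2. The last assertion of the theorem follows from Proposition 1.

In case 1, run the algorithm on the left parts alone, without computing or removing $w$. The same argument recovers every rule apart from its right string. Section 6.2 recovers the right strings from the same examples. ∎

Once the topology is known, every example can be parsed. By (S3), polynomially many further examples estimate all rule probabilities to within $\varepsilon\alpha/(n(|\Sigma|+1))$. Coupling the true and estimated derivations step by step, and using Proposition 1, bounds the total variation error by $\varepsilon$. So marked examples also suffice to learn the distribution efficiently.

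### 4.2 Identification from Plain Examples

**Theorem 2.** *Let $n\ge9$ and $0<\alpha\le1/(10n^3)$. There are two $\alpha$-separated, $\alpha$-distinguishable binary grammars, with at most $n$ non-terminals and right strings of length at most two, that have the following property. Any learner which, for each of the two, finds the topology or even just the support with probability at least $2/3$ from $m$ plain examples has*
$$m\ \ge\ \tfrac13\,(2\alpha)^{-(n-8)/9}.$$
*Moreover, $m\ge1/(12\nu)$ for a number $\nu$ that bounds both margins from below.*

*Proof.* Put $M=\lfloor n/3\rfloor$ and $\theta=(2\alpha)^{1/3}$. Then $\theta\le1/(5M)$, and so $\alpha=\theta^3/2\le\beta$. Let all $t_{i,b}$ equal $\theta$. For $\sigma\in\{0,1\}$, let $G_\sigma$ be the ladder in which $f_0$ is constantly $\sigma$ and $f_i$ is constantly $i\bmod2$ for $i\ge1$. Proposition 3 applies with $k=1$.

The supports differ. By (1), the string $10^{M-2}1$ can be output only when it equals $x[M]$ and $b_{M-1}=1$. For these letters $b_{M-1}=\sigma$, so $G_1$ generates the string and $G_0$ does not.

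The pair $(x,J)$ has the same law in both sources. With the same $(x,J)$, their outputs agree unless $x[M-1]=10^{M-2}$, which has probability at most $\theta^{M-2}$. The laws of $m$ examples are therefore within total variation distance $m\theta^{M-2}$. A learner that succeeds on both grammars forces this distance to be at least $1/3$. Thus
$$m\ge\tfrac13\theta^{-(M-2)},$$
and $M-2\ge(n-8)/3$ gives the first bound.

Now put $\nu=\theta^{M-2}/4$, so that $m\ge1/(12\nu)$ and $\nu\le1/(4M)$. Each of $A_i$, $C_i$ and $F$ generates $\lambda$ with probability at least $1/(4M)$. Each $B_i$ generates $0$ with probability at least $1/(4M)$. It also generates $0^{M-i-1}1$, with probability at least $\frac12\theta^{M-i-1}(1-\theta)\ge\nu$. So both margins are at least $\nu$. ∎

In this range of parameters, Theorems 1 and 2 show that the worst-case sample size is $\alpha^{-\Theta(n)}$. They also show that the linear dependence on $1/\nu$ is optimal. For $\alpha=1/(10n^3)$, one mark per example lowers the sample size from $2^{\Theta(n\log n)}$ to a polynomial.

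### 4.3 Approximation from Plain Examples

The two grammars above have nearly the same distribution, so one might hope that approximation remains easy. We show that it does not.

In the *noisy parity problem* with rate $\eta$, an algorithm receives independent pairs $(u,y)$. Here $u$ is uniform in $\{0,1\}^k$, and $y$ is $\langle s,u\rangle\bmod2$, flipped with probability $\eta$. The algorithm must find $s\in\{0,1\}^k$ with probability at least $1/2$. It is a standard conjecture that this cannot be done in polynomial time for fixed $0<\eta<1/2$.

Following [KMR+94], an *evaluator* for a distribution $H$ is a program that computes $H(v)$ from $v$ in polynomial time. The hypothesis need not be a grammar.

**Theorem 3.** *Fix a rational $\eta\in(0,\frac12)$, and put $\varepsilon=(1-2\eta)/100$ and $c=\min(\eta,\frac14)^3/5$. Consider the binary grammars with at most $n$ non-terminals and right strings of length at most two that are $(c/n^2)$-separated and $(c/n^2)$-distinguishable. Suppose a learner runs in time polynomial in $n$ on plain examples from any such grammar, and with probability at least $2/3$ returns an evaluator within total variation distance $\varepsilon$ of the target. Then the noisy parity problem with rate $\eta$ can be solved in randomized polynomial time.*

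*Proof.* Let $k\ge5$, $M=2k+2$, $n=3M$ and $\theta=\min(\eta,\frac14)$. For $s=(s_0,\dots,s_{k-1})$, define a ladder $G_s$ by
$$f_i(b)=b\oplus s_i\quad(i<k),\qquad f_i(b)=i\bmod2\quad(i\ge k).$$
Take $t_{k,0}=1-\eta$ and $t_{k,1}=\eta$, and let all other $t_{i,b}$ be $\frac12$.

For $1\le i\le k$, the pair $(b_i,x_{i-1})$ is a linear function of uniform bits. Each value that it attains therefore has probability at least $\frac14$. Proposition 3 applies, and $\min(\theta^3/2,\beta)\ge c/n^2$.

*Simulating examples.* Write the letters of the source as $u\,y\,z\,a$, with $|u|=|z|=k$. Since $b_k=\langle s,u\rangle\bmod2$, the pair $(u,y)$ is a noisy parity example. The remaining letters are uniform and independent of it.

Given $(u,y)$, draw $z$, $a$ and $J$. If $z\ne0^k$, then $z$ determines $b_{M-1}$, so we can compute (1) without knowing $s$. If $z=0^k$, output $\lambda$. This simulates an example of $G_s$ to within total variation distance $2^{-k}$. On simulated examples, the learner therefore returns an $\varepsilon$-accurate $H$ with probability at least $2/3-o(1)$.

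*Recovering $s$.* For $z\ne0^k$, let $v(u,y,z)$ be the output (1) for the letters $uyz1$ and $J=M$. This string has a $1$ in position $M$, so no other outcome of the source produces it. Its probability is
$$\Pr(J=M)\,2^{-2k-1}\cdot\begin{cases}1-\eta&\text{if }y=\langle s,u\rangle\bmod 2,\\ \eta&\text{otherwise.}\end{cases}$$
The two values differ by at least $(1-2\eta)2^{-2k}/4$.

Let $g(u,z)$ be a value of $y$ maximizing $H(v(u,y,z))$, and put $g(u,0^k)=0$. Each pair $(u,z)$ with $z\ne0^k$ on which $g$ differs from the parity contributes at least $(1-2\eta)2^{-2k}/4$ to the $L_1$ distance between $H$ and the target. These contributions come from disjoint pairs of strings, and the $L_1$ distance is at most $2\varepsilon$. So the fraction of pairs on which $g$ errs is at most
$$\frac{8\varepsilon}{1-2\eta}+2^{-k}\le\frac18 .$$

We finish by self-correction [BLR93]. Let $u^{(j)}$ be $u$ with bit $j$ flipped. For uniform $u$ and $z$, we have $g(u,z)\oplus g(u^{(j)},z)=s_j$ with probability at least $3/4$. Majority votes over $O(k)$ trials for each $j$ recover $s$ with probability $1-o(1)$. ∎

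The same grammars give two unconditional bounds. A *statistical query* of tolerance $\tau$ asks for the mean of a function $\varphi:\Sigma^*\to[-1,1]$ on plain examples, with arbitrary error at most $\tau$.

**Corollary 1.** *Let $k\ge5$.*

1. *For $\eta<\frac12$, a learner that $\varepsilon$-approximates every $G_s$ with probability at least $2/3$, using only statistical queries of tolerance $2^{-k/3}$, needs at least $2^{k/3}/7$ queries.*
2. *For $\eta=\frac12$ and uniform $s$, any learner given $m$ plain examples of $G_s$ misplaces the centre of a fresh example with probability at least $\frac1{128}-m2^{-k}$.*

*Proof.* For 1 we use the Fourier argument of [BFJ+94]. Put $\tau=2^{-k/3}$. Write the mean of $\varphi$ on the string simulated from $(u,y)$ as $\psi_0(u)+(-1)^y\psi_1(u)$, where $|\psi_1|\le1$. The true mean under $G_s$ is within $2^{1-k}\le\tau/2$ of
$$\mathbb E\psi_0+(1-2\eta)\widehat{\psi_1}(s).$$
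By Parseval's identity, $\mathbb E\psi_0$ is a valid answer for all but $4/\tau^2$ values of $s$. Let the oracle give this answer whenever it is valid.

A hypothesis is $\varepsilon$-accurate for at most one $s$, since $g$ cannot be within $1/8$ of two different parities. With $Q$ queries and uniform $s$, the success probability is therefore at most $4Q2^{-k/3}+2^{-k}$. The bound follows.

For 2, the construction and the simulation remain valid at $\eta=\frac12$, and the simulated examples are then independent of $s$. Replacing the $m$ training examples by simulated ones changes any probability by at most $m2^{-k}$.

The fresh example has $1\le J\le k$ and $x[J]\notin0^*$ with probability at least $k/(16M)\ge1/64$. Given this event and the example, $s$ is still uniform, so $b_J$ is a fair bit. By Proposition 2 the centre is at $J+b_J$. Any guess is thus wrong with conditional probability at least $1/2$. ∎

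## 5 Discussion and Conclusion

The algorithm of [dlHO03] uses three functions: *next*, *equiv*, and *right*, which returns the right string of a rule. For separated grammars, an oracle for *right* would let the learner mark every centre, and Theorem 1 would then give polynomial identification. The exponential cost therefore lies in determining longest common suffixes. Theorem 2 shows that, in the worst case, no method does essentially better than waiting for the rare strings that witness them. Theorem 3 shows that, if noisy parity is hard, settling for an approximation does not remove the difficulty. Under that assumption the distinguishability theorem of [CT04] does not extend to SDL grammars.

Two questions remain. The constant in the exponent of $\alpha^{-\Theta(n)}$ lies between $1/9$ and $1$, and we have not determined it. Also, ladders rely on the exact relation $r_i=e_i/(1-q_i)$, so our lower bounds say nothing about grammars with independently perturbed probabilities.

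## 6 Appendix

### 6.1 Proof of Proposition 3

**(S1).** The non-terminals $A_i$, $C_i$ and $F$ generate $\lambda$. All $0$-rules and all rules of the last level have empty right strings. So $B_i$ generates both $0^{M-i}$ and $0^{M-i-1}1$.

**(S2).** Every $\lambda$-rule has probability at least $1/(4M)\ge\beta$, since $r_i\ge e_i$. The other rules of $A_i$ and $B_i$ have probability at least $\theta/2$. Also,
$$1-r_i=\frac{(1-e_i)t_{i,1}}{1-q_i}\ge\frac\theta2 ,$$
so the other rules of $C_i$ have probability at least $\theta^2/4\ge\theta^3/2$.

**(S3).** The event $J=M$ is independent of $x$ and has probability at least $\frac12$. On this event the derivation visits $F$ and the non-terminal reached by each $x[i]$. It suffices to show that $x[i]$ reaches each accessible non-terminal of level $i$ with probability at least $\theta^3$.

Each letter has conditional probability at least $\theta$. For $i\le k+2$ the claim thus follows from condition 2. For $i\ge k+3$, condition 1 shows that the endings $010$ and $100$ force opposite lags, so they lead to $A_i$ and $C_i$ in some order. If $B_i$ is accessible, then $f_{i-1}$ is constantly $1$, and the ending $1$ leads to $B_i$.

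**(S4).** Each $B_i$ generates $0$ with probability at least $(1-q_i)r_i=e_i\ge\beta$. The other non-terminals generate $\lambda$ with probability at least $\beta$.

**(S5).** The probabilities of $\lambda$ at $A_i$, $C_i$, $F$ and $B_i$ are $e_i$, $r_{i-1}$, $1$ and $0$. By Lemma 1 and the bounds in (S2), they separate any two non-terminals by at least $\beta$, unless both are of type $B$. The $1$-rules of $B_i$ and $B_j$ have probabilities $q_i$ and $q_j$, which are at least $\beta$ apart by Lemma 1.

**Distinguishability.** Again the string $\lambda$ handles every pair except $B_i,B_j$, say with $i<j$. If $j<M-1$, they give the string $0$ the probabilities $e_i$ and $e_j$. If $j=M-1$, then $B_j$ gives the string $1$ probability $q_j\ge\theta/2\ge\beta$. But $B_i$ cannot generate this string, because its $1$-rule has a non-empty right string. ∎

### 6.2 Recovering the Right Strings from Marked Examples

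The marked examples need not contain witnesses for (S1), so we deduce the right strings algebraically. The last step is a form of the output-pushing used to minimize subsequential transducers [Cho03]. In this section, products and inverses are taken in the free group on $\Sigma$.

**Reference derivations.** When Algorithm 1 creates $Y$, let $d_Y$ be the derivation from $Y$ whose left part is most frequent among the $h$ contributions. For $S$, use the first $h$ examples. By (S4) and the frequency bound in the proof of Theorem 1, $d_Y$ has probability at least $\alpha-2\alpha/5>\alpha/2$.

Let $u_Y$ be the right part of $d_Y$. The learner knows $u_S$, but not yet the other $u_Y$. For a rule $X\to aYw$, define
$$\tilde w=u_Y\,w\,u_X^{-1}.$$

Suppose an example uses rules with right strings $w_1,\dots,w_j$, arrives at $Y$, and continues with $d_Y$. Its observed right part is
$$u_Yw_j\cdots w_1=\tilde w_j\cdots\tilde w_1u_S.\tag{2}$$
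In the round that resolves a rule with target $Y$, some contribution follows $d_Y$. This holds by definition if $Y$ is new, and otherwise fails with probability at most $(1-\alpha/2)^h$. All earlier rules of that example are resolved, so by induction their values $\tilde w$ are known. Equation (2) then gives $\tilde w$ for the new rule.

In the last round all letter rules are resolved. Each example uses a given $\lambda$-rule with probability at least $\alpha^2$. So every $\lambda$-rule is used in that round, except with probability $ne^{-2Nh}$. An example whose derivation ends at $Z$ has right part $u_Z^{-1}\tilde w_j\cdots\tilde w_1u_S$, which gives $u_Z$. For large $c_0$, all these failure probabilities fit within the union bound of Theorem 1.

**The remaining $u_X$.** Maintain a known prefix $v_X$ of each $u_X$. Initially $v_X=u_X$ if $X=S$ or $X$ has a $\lambda$-rule, and $v_X=\lambda$ otherwise. Write $u_X=v_Xy_X$.

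For a rule $X\to aYw$ the learner can compute
$$v_Y^{-1}\tilde w=(y_Yw)\,u_X^{-1}.$$
Free reduction cancels the longest common suffix of the strings $y_Yw$ and $u_X$. The result has the form $z\,(u')^{-1}$, where $z$ is a string and $u'$ is a prefix of $u_X$. If $u'$ is longer than $v_X$, replace $v_X$ by $u'$. Repeat until no rule causes a change. There are at most $\sum_X|u_X|$ changes, and each $u_X$ is a factor of an example, so this takes polynomial time.

At termination, $y_X$ is a suffix of $y_Yw$ for every rule $X\to aYw$, and $y_Z=\lambda$ whenever $Z$ has a $\lambda$-rule. By induction on the length of a derivation, $y_X$ is a suffix of the right part of every derivation from $X$. Every $X\ne S$ occurs on a right-hand side, so (S1) gives $y_X=\lambda$. All the $u_X$ are now known, and each right string is obtained as $w=u_Y^{-1}\tilde w\,u_X$. ∎
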